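# Tight Exponents For Sparse Partitions of Point Sets in $\ell_p$ Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse partition covers a set of $n$ points by clusters of diameter at most $Dr$, so that every ball of radius $r$ fits in a cluster and the clusters fall into few classes of well separated sets. In general metrics the number of classes is $n^{\Theta(1/D)}$, up to a logarithmic factor, and algorithms for high dimensional normed spaces have inherited this trade-off. We determine the correct exponent in $\ell_p$ for every finite $p\ge1$. It is of order
$$\gamma=\frac{1}{D(\ln D)^{1-1/s}},\qquad s=\min\{p,2\}.$$
For $D\ge 2$, $1+n^{O(\gamma)}\ln n$ classes always suffice, and $n^{\Omega(\gamma)}$ classes can be necessary when $n\ge D^{21}$. The constants are absolute for $p\le2$ and may depend on $p$ otherwise. It follows that the padding parameter of $n$-point subsets of $\ell_p$, at success probability $1/2$, is $\Theta(\log n/(\log\log n)^{1-1/s})$. For $D$ between a constant and $\ln^2n$, the sparse partitions can be computed in randomized polynomial time when $p\le2$, and in subquadratic time when $p=2$.

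## 1 Introduction

Many methods for clustering, routing and searching begin by covering the data with groups of nearby points, so that later work can be done one group at a time. Such a cover is useful when every small neighborhood fits inside a group, the groups are not much wider than the neighborhoods, and few groups overlap. The *sparse partitions* of Awerbuch and Peleg [1] make these demands precise. They have two parameters: the ratio $D$ of the cluster diameter to the neighborhood radius, and the number $k$ of classes of mutually separated clusters.

Borodin, Ostrovsky and Rabani [5] carried this notion from graphs to high dimensional Euclidean space, and noted that their methods also apply to the $L_1$ norm. They used the geometry to obtain subquadratic running time, but kept the parameters known for graphs, $D=O(\log n)$ and $k=O(\log n)$. We ask whether the norm also improves the parameters, and by how much.

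It does so in $\ell_p$ for every $1<p<\infty$. Put $s=\min\{p,2\}$ and $\gamma=1/(D(\ln D)^{1-1/s})$. For $D\ge2$, every $n$-point subset of $\ell_p$ has a sparse partition with at most $1+n^{C\gamma}\ln n$ classes (Theorem 8). If $n\ge D^{21}$, some subset needs $n^{c\gamma}$ classes (Theorem 10). Here $c$ is absolute, and so is $C$ when $p\le2$.

In particular, $O(\log n)$ classes are possible with $D=O(\log n/(\log\log n)^{1-1/s})$, and for fixed $p>1$ both $D$ and $k$ can be $o(\log n)$. The factor $\ln n$ between our bounds matters only when $k$ is small. For $k=\Theta(\log n)$ it leaves a gap of $\log\log n$ in $D$, which we do not close. For the randomized version of the problem, padded partitions, our bounds match up to the constant in the exponent.

For general metrics the exponent is of order $1/D$. Upper bounds appear in [1, 3, 17, 18], and lower bounds in [8, 17]. For the whole of $\mathbb R^d$, Filtser [8] proves that the overlap of a cover must be $(1+\Omega(1/D))^d$. A net fine enough for that argument has $D^{\Theta(d)}$ points, which corresponds to the exponent $1/(D\log D)$. In the Euclidean case the truth is the geometric mean of these two exponents. We know of no published $o(\log n)$ padding bound for $n$-point subsets of any $\ell_p$. Recent work of Krauthgamer, Petruschka and Petruschka [13] concerns the speed with which decompositions can be computed.

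More is known when only a *pair* of points has to stay together. A pair at distance $\epsilon\Delta$ can be separated with probability $O_p(\epsilon(\log n)^{1/s})$ by a random partition of diameter $\Delta$. This is due to Charikar et al. [6] for $p=2$, to Lee and Naor [16] (see [20]) for $1<p<2$, and to [15, 21] for $p>2$. These bounds do not handle a ball, which may contain polynomially many points.

Our upper bound has two parts. Section 3 keeps a set $Q$ together at a cost proportional to $(\log|Q|)^{1-1/s}$. The difficult range is $1<p<2$. There, Gaussian methods see only the snowflaked distance $\|x-y\|^{p/2}$ and give the wrong dependence on the diameter of $Q$, while methods based on the triangle inequality gain nothing when $Q$ has few points. We construct one partition to which both arguments apply, and split each displacement between them. Section 4 then finds a scale at which a typical neighborhood is represented by only $n^{O(1/\log D)}$ points.

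We use several known ideas: exponential weighting of centers [19], correlated sampling [11], region growing [1], telescoping of volume growth across scales [12, 18], and recursion with the Mazur map [14, 15, 21].

Section 6 contains the algorithms and one further consequence. For $1<p<2$, the bound of [16, 20] for pairs has a factor $1/(p-1)$, which Naor [20, Conjecture 1] conjectured to be unnecessary (see [14, Section 5]). Our construction removes it.

## 2 Preliminaries

Throughout, $1\le p<\infty$, $P$ is a set of $n\ge2$ points in $\ell_p$, and $\|\cdot\|$ is the $\ell_p$ norm. We write
$$m=\ln n,\qquad s=\min\{p,2\},\qquad \gamma(D)=\frac1{D(\ln D)^{1-1/s}} .$$
Unless stated otherwise, constants are absolute for $p\le2$ and depend only on $p$ for $p>2$.

Fix $r>0$, and let $B(x,r)$ be the set of points of $P$ within distance $r$ of $x$. A *class* is a family of subsets of $P$, called clusters, of diameter at most $Dr$ and at mutual distances greater than $r$.

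- A *$(D,k)$-sparse partition* consists of $k$ classes such that each $B(x,r)$, $x\in P$, is contained in a cluster. This is the definition of [5], with general parameters.
- A *$(D,\alpha)$-padded partition* is a random partition of $P$ into parts of diameter at most $Dr$, such that each $B(x,r)$, $x\in P$, lies in one part with probability at least $\alpha$.

We need the following standard facts.

**Lemma 1.**

1. (Schoenberg [23].) For $1\le p\le2$ there is a map $\psi$ from $\ell_p$ to Hilbert space with $\|\psi(x)-\psi(y)\|_2^2=\|x-y\|^p$.
2. (See [4] or [14, Theorem 2.2].) For $p>2$, the Mazur map $M(x)=(\operatorname{sgn}(x_i)|x_i|^{p/2})_i$ satisfies, on the unit ball of $\ell_p$,
$$2^{1-p/2}\|x-y\|^{p/2}\le\|M(x)-M(y)\|_2\le\tfrac p2\|x-y\|.$$
3. (See [2, 4].) Every finite subset of $\ell_2$ embeds isometrically in $\ell_p$.

**Lemma 2.** Let $1\le p\le2$, $u,v\in\ell_p$ and $A\ge1$. The function $F(t)=\|u+tv\|^p$ satisfies
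$$0\le F(0)+\frac{F(A)-F(0)}A-F(1)\le2A^{p-1}\|v\|^p .$$

**Proof.** The left inequality is convexity. Let $\theta(a)=p|a|^{p-1}\operatorname{sgn}a$. Integrating the bound $|\theta(a)-\theta(b)|\le2p|a-b|^{p-1}$ gives
$$0\le|a+t|^p-|a|^p-\theta(a)t\le2|t|^p.$$
Sum over the coordinates and put $\lambda=\sum_i\theta(u_i)v_i$. Then $F(1)\ge F(0)+\lambda$ and $F(A)\le F(0)+A\lambda+2A^p\|v\|^p$. ■

## 3 Keeping Small Sets Together

This section constructs a random partition of diameter $\Delta$ that is unlikely to cut a set with small diameter and few points. We first treat $1\le p\le2$, and scale so that $\Delta=2$.

**The algorithm.** Let $\beta=32m$, let $\psi$ be as in Lemma 1, and let $V$ be the span of $\psi(P)$. For $a\in\mathbb R^P$ and $g\in V$, let $\sigma(a,g)$ be the probability distribution on $P$ with
$$\sigma(a,g)(y)\ \propto\ \exp\bigl(a(y)+\sqrt\beta\,\langle g,\psi(y)\rangle\bigr).$$
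For $x\in\ell_p$ define
$$a_x(y)=-\tfrac\beta2\|x-y\|^p,\qquad \kappa_x=\mathrm E_g\,\sigma(a_x,g),$$
where $g$ is a standard Gaussian vector in $V$. Thus $\kappa_x$ is a distribution on $P$.

Draw an infinite sequence of independent pairs $(y_i,t_i)$, uniform in $P\times[0,1]$. A point $x\in P$ *accepts* the $i$th pair if $n^{-3}<t_i\le\kappa_x(y_i)$. Each point almost surely accepts some pair, since some entry of $\kappa_x$ is at least $1/n$. Two points belong to the same part if the first pair they accept is the same.

**Correctness.**

**Claim 3.** If $x,y\in P$ and $\|x-y\|\ge1$, then $\kappa_x(y)\le n^{-4}$. Hence every part has diameter at most $2$.

**Proof.** Write $\sigma=\sigma(a_x,g)$. Since $\sigma(y)\le\min\{1,\sigma(y)/\sigma(x)\}$,
$$\sigma(y)\le\sqrt{\sigma(y)/\sigma(x)}=\exp\Bigl(-\tfrac\beta4\|x-y\|^p+\tfrac{\sqrt\beta}2\langle g,\psi(y)-\psi(x)\rangle\Bigr).$$
The right side has expectation $\exp(-\beta\|x-y\|^p/8)\le n^{-4}$. So a point accepts $(y_i,t_i)$ only if it is within distance $1$ of $y_i$. ■

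**Claim 4.** Let $Q\subseteq P$ have at least two points and diameter at most $w\le1$, and put $\ell=\ln|Q|$. There is a number
$$X\le\min\{\beta w,\ \ w\beta^{1/p}\ell^{1-1/p}+\beta w^p\}$$
such that
$$\sum_y\min_{z\in Q}\kappa_z(y)\ge e^{-3X},\qquad\sum_y\max_{z\in Q}\kappa_z(y)\le e^{3X}.$$

**Proof.** Fix $x\in Q$ and a number $A\ge1$, to be chosen later. For $z\in Q$ consider the extrapolated point $z^*=x+A(z-x)$, and define $e_z\in\mathbb R^P$ by
$$a_z=a_x+\frac{a_{z^*}-a_x}A+e_z .$$
Lemma 2, with $u=x-y$ and $v=z-x$, shows that for every $y$,
$$0\le e_z(y)\le\rho:=\beta A^{p-1}w^p.$$
Adding $e_z$ to the first argument of $\sigma$ therefore changes each probability by a factor between $e^{-\rho}$ and $e^{\rho}$.

The middle term can be absorbed in the Gaussian. Up to a constant independent of $y$, we have $(a_{z^*}-a_x)(y)=\beta\langle\psi(z^*)-\psi(x),\psi(y)\rangle$. Let $u_z$ be the orthogonal projection of $\sqrt\beta(\psi(z^*)-\psi(x))/A$ on $V$. Then
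$$\sigma(a_z,g)=\sigma(a_x+e_z,\,g+u_z),\qquad\|u_z\|_2\le\eta:=\frac{\sqrt{\beta(Aw)^p}}A .$$
Put $L_z(g)=\exp(\langle g,u_z\rangle-\|u_z\|_2^2/2)$. By the formula for a shifted Gaussian,
$$e^{-\rho}\,\mathrm E[\sigma(a_x,g)(y)L_z(g)]\le\kappa_z(y)\le e^{\rho}\,\mathrm E[\sigma(a_x,g)(y)L_z(g)].$$
As $\sigma(a_x,g)$ sums to one, the first sum in the claim is at least $e^{-\rho}\,\mathrm E\min_zL_z$, and the second is at most $e^\rho\,\mathrm E\max_zL_z$.

Jensen's inequality and the usual bound for a maximum of Gaussians give
$$\mathrm E\min_zL_z\ge\exp\bigl(-\eta\sqrt{2\ell}-\eta^2/2\bigr).$$
With $t=1+\sqrt{2\ell}/\eta$ we also have
$$\mathrm E\max_zL_z\le\Bigl(\sum_z\mathrm EL_z^t\Bigr)^{1/t}\le\exp\bigl(\ell/t+(t-1)\eta^2/2\bigr)\le\exp\bigl(\eta\sqrt{2\ell}\bigr).$$

Now choose $A=\max\{1,(\ell/\beta)^{1/p}/w\}$, so that $\beta(Aw)^p\ge\ell$, and let $X=\beta(Aw)^p/A$. Then $\rho=X$, $\eta^2\le X$ and $\eta\sqrt\ell\le X$, which gives both inequalities. Finally, $X$ equals either $\beta w^p$ or $w\beta^{1/p}\ell^{1-1/p}$, and both are at most $\beta w$. ■

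**Theorem 5.** There are constants $C_0,\epsilon_0>0$ with the following property. For every $\Delta>0$ there is a random partition of $P$ into parts of diameter at most $\Delta$, such that each $Q\subseteq P$ of diameter at most $\epsilon\Delta$, where $\epsilon\le\epsilon_0$, lies in one part with probability at least
$$\exp\Bigl(-C_0\bigl(\epsilon\, m^{1/s}(\ln|Q|)^{1-1/s}+m\epsilon^s\bigr)\Bigr).\tag{1}$$

**Proof.** We may assume $|Q|\ge2$. Suppose first that $p\le2$. Take $\epsilon_0=1/200$, and apply Claim 4 with $w=2\epsilon$. Let $a$ and $a+b$ be the two sums in that claim. Since $3X\le96mw\le m$, we have $a\ge1/n$.

The set $Q$ lies in one part if the first pair accepted by some point of $Q$ is accepted by all of them. This has probability
$$\frac{\sum_y(\min_z\kappa_z(y)-n^{-3})_+}{\sum_y(\max_z\kappa_z(y)-n^{-3})_+}.\tag{2}$$
The numerator is at least $a-n^{-2}\ge a/2$, and the denominator exceeds it by at most $b$. Hence (2) is at least
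$$\frac a{a+2b}\ge\Bigl(\frac a{a+b}\Bigr)^2\ge e^{-12X},$$
which proves (1).

Now let $p>2$. Start with the single part $P$. For $j$ descending to $0$, refine each part of diameter at most $2^{j+1}\Delta$ as follows. Translate the part so that it contains the origin, divide by $2^{j+1}\Delta$, and apply the Mazur map. Partition the image by the case $p=2$, with diameter bound $2^{1-p}$. By Lemma 1 the new parts have diameter at most $2^j\Delta$ in $\ell_p$.

If $Q$ is still uncut, its image has diameter at most $\epsilon_j2^{1-p}$, where $\epsilon_j=p2^{p-3-j}\epsilon$. For small enough $\epsilon_0$, the bound (1) applies at each step with $\epsilon_j$ in place of $\epsilon$. We multiply these conditional probabilities, and the exponents sum geometrically. ■

## 4 Sparse Partitions

We now pass from small sets to balls. Let $H$ be a graph on $P$ whose edges have length at most $1$. Write $H_t(S)$ for the set of points within $t$ hops of $S$. Let $\mu$ be a probability distribution on $P$ with support $U$; paths in $H$ may leave $U$. Assume $D\ge D_0:=\max\{100,(12/\epsilon_0)^2\}$. A *scale* is a power $K$ of $4$ with $4\le K\le\sqrt D$. There are at least $(\ln D)/6$ scales.

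**The algorithm.** Figure 1 shows one round, at scale $K$.

> Order $U$ by non-increasing $\mu(H_K(x))$.
>
> For each $x\in U$, in this order: if an earlier center lies within $2K$ hops of $x$, let $c(x)$ be such a center; otherwise make $x$ a center and let $c(x)=x$.
>
> Draw the partition of Theorem 5 with $\Delta=D/2$. Color each $x\in U$ by the part containing $c(x)$.
>
> Discard $x$ if an earlier point of $U$ within $K$ hops has a different color.
>
> Group the remaining points by color into sets $S_1,S_2,\dots$

Figure 1: One round.

**Correctness.**

**Claim 6.** The sets $H_{K/2}(S_i)$ are disjoint and have diameter at most $D$.

**Proof.** If two points of different colors are within $K$ hops, the later one is discarded. This gives disjointness. Every point of $H_{K/2}(S_i)$ is within $5K/2$ hops of a center, and these centers lie in one part. So the diameter is at most $D/2+5K\le D$. ■

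**Claim 7.** There is a constant $C_1$ such that, with $h=C_1m\gamma(D)$, some scale $K$ satisfies $\mathrm E\sum_i\mu(S_i)\ge e^{-Kh}$.

**Proof.** For $x\in U$ let $R_K(x)=\mu(H_{4K}(x))/\mu(H_K(x))$. The product of these ratios over all scales is at most $1/\mu(x)$, and the entropy of $\mu$ is at most $m$. Hence some scale satisfies
$$\mathrm E_{x\sim\mu}\ln R_K(x)\le6m/\ln D.\tag{3}$$

Let $Q(x)$ be the set of centers that are within $3K$ hops of $x$ and do not come after $x$. For $v\in Q(x)$, the sets $H_K(v)$ are disjoint, lie in $H_{4K}(x)$, and have measure at least $\mu(H_K(x))$. Therefore $|Q(x)|\le R_K(x)$.

The set $Q(x)$ contains $c(x)$, and it contains $c(y)$ for every earlier $y$ within $K$ hops. So $x$ survives whenever $Q(x)$ is uncut. The diameter of $Q(x)$ is at most $6K=\epsilon\Delta$, where $\epsilon=12K/D\le\epsilon_0$.

Apply (1) to each $Q(x)$, and average over $x$. By the convexity of the exponential, the concavity of $t^{1-1/s}$, and (3), the expected surviving measure is at least
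$$\exp\Bigl(-C_0\,\epsilon m\bigl((6/\ln D)^{1-1/s}+\epsilon^{s-1}\bigr)\Bigr).$$
Finally, $\epsilon\le12/\sqrt D$ and $\sqrt D\ge\ln D\ge1$, so $\epsilon^{s-1}\le12(\ln D)^{-(1-1/s)}$. ■

**Theorem 8.** There is a constant $C$ such that the following holds for all $r>0$ and $D\ge2$, with $\alpha=n^{-C\gamma(D)}$. The set $P$ has a $(D,\alpha)$-padded partition. It has a $(D,k)$-sparse partition whenever $n(1-\alpha)^k<1$, and in particular for some $k\le1+n^{C\gamma(D)}\ln n$.

**Proof.** It suffices to find a random class in which each $B(x,r)$ is contained in a cluster with probability at least $\alpha$. Adding singletons to it gives the padded partition, and $k$ independent copies give the sparse partition with positive probability.

If $D<5D_0$, use the single cluster $B(x,r)$ for a uniformly random $x$, and take $C$ so large that $\alpha\le1/n$. Otherwise scale so that $3r=1$, and let $H$ join all pairs at distance at most $1$. We apply Claims 6 and 7 with $D'=D/5$ in place of $D$, so that $h=C_1m\gamma(D')$.

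For any $\mu$, the two claims yield an outcome and an index $i$ with $\mu(S_i)>0$ and $\mu(H_{K/2}(S_i))\le e^{Kh}\mu(S_i)$. Hence for some $t<K/2$,
$$\mu(H_{t+1}(S_i))\le e^{2h}\mu(H_t(S_i)).$$
Select the set $H_t(S_i)\cap U$, erase the measure on $H_{t+1}(S_i)$, and repeat with the renormalized remainder until none is left. The selected sets have diameter at most $D'$ and mutual distances greater than $1$. Together they carry at least an $e^{-2h}$ fraction of the original $\mu$.

Since $\mu$ was arbitrary, the minimax theorem gives a random family of this kind that covers each point with probability at least $e^{-2h}=n^{-O(\gamma(D))}$. Replace each set by its $r$-neighborhood in $P$. The diameters are now at most $(3D'+2)r\le Dr$, and the mutual distances exceed $r$. ■

## 5 A Lower Bound

We show that the exponent in Theorem 8 cannot be improved. The example is a power of a cube with subdivided edges. Subdividing an edge $q$ times costs $\log q$ bits, and a cube of dimension about $\log q$ shares this cost among all its coordinates.

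**The construction.** Let $1\le p\le2$, $b\ge2$ and $q\ge8$. Let $T\subset[0,1]^b$ consist of the points with one coordinate in $\{(t-\frac12)/q:1\le t\le q\}$ and all other coordinates in $\{0,1\}$. Thus $T$ has $q$ points on each edge of the cube, and $|T|=qb2^{b-1}$.

Two points of $T$ are *neighbors* if they are consecutive on an edge, or if they are the points of their edges nearest to a common vertex. Neighbors are at distance at most $1/q$. Let $P=T^N\subset\ell_p^{bN}$ and $r=2N^{1/p}/q$. Write $S^+$ for the set of points of $P$ within distance $r/2$ of $S$.

**Analysis.**

**Claim 9.** If $S\subseteq P$ has diameter at most $\frac12(N(b-1)/4)^{1/p}$, then $|S^+|\ge e^{N/(8q)}|S|$.

**Proof.** Fix $y\in S$, and reflect coordinates so that all coordinates of $y$ are at most $1/2$. For $u\in T$ let $j(u)$ be the number of its coordinates equal to $1$. Every $x=(x_1,\dots,x_N)\in S$ satisfies
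$$\sum_ij(x_i)\le2^p\|x-y\|^p\le N(b-1)/4.\tag{4}$$

Give each point of $T$ one unit of mass, and move mass between neighbors as follows. On an edge whose points have $j(u)=j$, number the points $1,\dots,q$ upward, and put
$$f_t=\frac jb+\frac tq\cdot\frac{b-1-2j}b\in[0,1],\qquad0\le t\le q.$$
For $t\ge2$, point $t$ sends $f_{t-1}$ to point $t-1$. Point $1$ sends $1/b$ to the top point of each of the $j$ edges that descend from its lower vertex, a total of $f_0$. Consequently point $q$ receives $1/b$ from each of the $b-1-j$ edges that ascend from its upper vertex, a total of $f_q$. Each $u\in T$ thus ends with mass $1+\theta(u)/q$, where $\theta(u)=(b-1-2j(u))/b\in[-1,1]$.

Now give each point of $P$ one unit, and distribute it by the product of these rules over the $N$ factors. No mass moves farther than $N^{1/p}/q=r/2$, and $x$ ends with mass $\prod_i(1+\theta(x_i)/q)$. For $x\in S$, (4) gives $\sum_i\theta(x_i)\ge N/4$. Using $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, the mass of $x$ is at least
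$$\exp\bigl(N/(4q)-N/q^2\bigr)\ge e^{N/(8q)}.$$
All the mass that ends in $S$ started in $S^+$. ■

**Theorem 10.** There is an absolute constant $c>0$ with the following property. For $1\le p<\infty$, $D\ge2$ and $n\ge D^{21}$, there are a set of at most $n$ points in $\ell_p$ and a radius $r$ for which every $(D,k)$-sparse partition has $k\ge n^{c\gamma(D)}$, and every $(D,\alpha)$-padded partition has $\alpha\le n^{-c\gamma(D)}$.

**Proof.** By Lemma 1 we may assume $p\le2$. Let $a$ be the least integer $a\ge3$ with $2^aa^{1/p}\ge16D$, and put $q=2^a$ and $b=a+1$. By minimality $qa^{1/p}\le64D$. Hence $a\le7\log_2D$ and $|T|\le q^3\le D^{21}$. Take $N=\lfloor\ln n/(3\ln q)\rfloor\ge1$. Then $|P|\le n$, and
$$\frac N{8q}=\Omega\Bigl(\frac{\ln n}{qa^{1/p}\cdot a^{1-1/p}}\Bigr)=\Omega(\gamma(D)\ln n).$$

The diameter allowed in Claim 9 is at least $qa^{1/p}r/16\ge Dr$. The sets $S^+$, for the clusters $S$ of one class, are disjoint. So a class covers at most an $e^{-N/(8q)}$ fraction of $P$, which proves the bound on $k$.

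In a partition of diameter at most $Dr$, consider the points $x$ whose ball $B(x,r)$ is uncut. Grouped by their parts, these points form a class. Averaging over $x$ proves the bound on $\alpha$. ■

## 6 Computing the partitions and other related problems

We begin with two consequences of the preceding sections.

**Corollary 11.** For large $n$, the least $D$ such that all $n$-point subsets of $\ell_p$ have $(D,\frac12)$-padded partitions, for every $r$, is $\Theta(\log n/(\log\log n)^{1-1/s})$. Sparse partitions with $O(\log n)$ classes exist for $D$ of this order. For fixed $p>1$, they also exist with $D=o(\log n)$ and $k=O(\log n/\log\log\log n)$.

**Proof.** The first two statements follow by substitution in Theorems 8 and 10. For the third, let $\lambda=(\ln\ln n)^{(1-1/s)/2}$ and $D=(\ln n)/\lambda$. Then $1-\alpha=O(1/\lambda)$ in Theorem 8, so $k=O(\log n/\log\lambda)$ suffices. ■

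**Corollary 12.** For $1\le p\le2$, the partition of Theorem 5 separates $x,y\in P$ with probability $O((\log n)^{1/p}\|x-y\|/\Delta)$, with a constant independent of $p$.

**Proof.** Put $\epsilon=\|x-y\|/\Delta$. If $\epsilon m^{1/p}\ge1/400$ there is nothing to prove. Otherwise $\epsilon\le1/200$ and $m\epsilon^p\le\epsilon m^{1/p}$, and we apply (1) to $Q=\{x,y\}$. ■

We turn to algorithms. The points lie in $\mathbb R^d$, real arithmetic and Gaussian sampling take unit time, and $\tilde O$ hides powers of $\log n$. Fix $0<\delta<1$; constants may now depend on $\delta$. A *sampler* is a procedure that outputs a partition of diameter at most $\Delta$ and satisfies (1) up to an additive loss of $n^{-4}$.

**Lemma 13.** For large $n$ and $1\le p\le2$, there is a sampler with polynomial expected running time. For $p=2$ there is one with expected time $\tilde O(dn^{1+\delta})$.

**Proof.** Scale so that $\Delta=2$. The covariances of the variables $\langle g,\psi(y)-\psi(y_0)\rangle$, for a fixed $y_0\in P$, are determined by the distances in $P$. So we can sample $\sigma(a_x,g)$, and estimate all $\kappa_x(y)$ within $n^{-8}$ in polynomial time, with failure probability $2^{-n}$. Use these estimates in Section 3. If an estimate for a pair at distance at least $1$ exceeds $n^{-3}$, output singletons instead. The denominator of (2) is at least $1/2$, so accurate estimates change (2) by $O(n^{-7})$.

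For $p=2$ we combine random Fourier features [22] with Gaussian thresholding [10]. Draw $J=O(\log n)$ standard Gaussian vectors $v_j$, and map $x$ to the unit vector
$$\phi(x)=J^{-1/2}\bigl(\cos\langle v_j,x\rangle,\sin\langle v_j,x\rangle\bigr)_{j\le J}.$$
We have $\mathrm E\langle\phi(x),\phi(y)\rangle=e^{-\|x-y\|^2/2}$ and $\|\phi(x)-\phi(y)\|_2^2\le J^{-1}\sum_j\langle v_j,x-y\rangle^2$. By the Hoeffding and chi-square tail bounds, with probability at least $1-n^{-4}/2$ all pairs satisfy $\|\phi(x)-\phi(y)\|_2\le2\|x-y\|$, and all pairs at distance greater than $1$ satisfy $\langle\phi(x),\phi(y)\rangle\le3/4$.

Let $\tau=1+\sqrt{\delta m}$, and let $\Psi$ be the Gaussian tail function. Label $x$ by the first index $i$ with $\langle g_i,\phi(x)\rangle\ge\tau$, where the $g_i$ are independent standard Gaussian vectors. This takes $1/\Psi(\tau)=\tilde O(n^\delta)$ expected trials. Two points at distance greater than $1$ get the same label with probability at most $\Psi(\tau\sqrt{8/7})/\Psi(\tau)\le e^{-\tau^2/14}$.

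Group the points by $\lceil100/\delta\rceil$ independent labels. Then turn each point at distance greater than $1$ from the first point of its group into a singleton. This enforces the diameter bound. Given the properties of $\phi$, it changes nothing with probability at least $1-n^{-4}/2$.

It remains to bound the probability that a set $Q$, with $\ell=\ln|Q|\ge\ln2$, gets a single label. Its image has diameter at most $\eta=4\epsilon\le1$. Fix $u_0\in\phi(Q)$, and for a standard Gaussian $g$ put
$$\xi=\langle g,u_0\rangle,\qquad W=\max_{u\in\phi(Q)}\bigl|\langle g,u-\langle u,u_0\rangle u_0\rangle\bigr|.$$
These variables are independent. Gaussian concentration gives $\mathrm EW\le2\eta\sqrt\ell$, $\mathrm EW^2\le6\eta^2\ell$ and $\mathrm Ee^{\lambda W}\le e^{\lambda\mathrm EW+\lambda^2\eta^2/2}$.

Since $\langle u,u_0\rangle\ge1-\eta^2/2$, all of $Q$ passes the threshold if $\xi\ge\tau+t$, where $t=\tau\eta^2+2W$. None of $Q$ passes if $\xi<\tau-2W$. The function $-(\ln\Psi)'(z)$ is increasing, and is at most $z+1$ for $z\ge0$. So $Q$ gets a single label with probability at least
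$$\frac{\mathrm E\,\Psi(\tau+t)}{\mathrm E\,\Psi(\tau-2W)}\ge\frac{\exp(-\mathrm E[(\tau+1)t+t^2/2])}{\mathrm E\,e^{2(\tau+1)W}}\ge\exp\bigl(-O(\epsilon\sqrt{m\ell}+m\epsilon^2)\bigr).$$
The number of labels is constant, so (1) follows. ■

**Theorem 14.** For each $\delta\in(0,1)$ there is $D_1$ such that the following holds for $1\le p\le2$ and $D_1\le D\le\ln^2n$. A sparse partition as in Theorem 8, with $C$ depending on $\delta$, can be computed with probability at least $1-1/n$ in expected polynomial time. For $p=2$ the expected time is $\tilde O(dn^{1+3\delta})$.

**Proof.** We first build a graph $H^0$ that contains all pairs at distance at most $r$, and whose edges have length at most $c'r$ for a constant $c'\geq1$. For $p<2$ we list these pairs directly. For $p=2$ we proceed as in [9]. Draw $\tilde O(n^\delta)$ partitions from the sampler with $\Delta=c'r$, and join points that share a part. For large $c'$, each close pair shares a part with probability at least $n^{-\delta}$ per draw, so with probability at least $1-1/n$ none is missed. We store $H^0$ as the incidence graph of points and parts, which has size $\tilde O(n^{1+\delta})$.

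Let $H$ join points within three hops in $H^0$. Take $3c'r$ as the unit of length, and use $D'=D/(5c')$ in Section 4. Sets of diameter at most $D'$ that are disjoint and not adjacent in $H$ become a class when each is enlarged by one hop in $H^0$.

To build a class, let $U$ be the set of points not selected in earlier classes. Repeat the round of Figure 1, with $\mu$ uniform on $U$ and a uniformly random scale. Since $K\le\ln n$, a round needs one call to the sampler and otherwise takes time nearly linear in the stored size of $H^0$:

- Estimate all $\mu(H_K(x))$ within a factor of $2$, with failure probability $n^{-4}$, by propagating minima of random ranks [7]. Ordering by the estimates gives $|Q(x)|\le4R_K(x)$, which changes only the constant in Claim 7.
- Find the centers by breadth first searches that pass through a vertex only when they reduce its distance to a center. This happens $O(K)$ times per vertex.
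- Find the discarded points by propagating, for $K$ hops, the earliest point seen and the earliest point whose color differs from that point's.

For large $D_1$ we have $1/\operatorname{polylog}n\le h\le Kh\le\delta m$. Thus the additive errors of order $n^{-4}$ can also be absorbed in the constant of Claim 7.

Call $S_i$ *good* if $\mu(H_{t+1}(S_i))\le e^{4h}\mu(H_t(S_i))$ for some $t<K/2$. For each good set, select $H_t(S_i)\cap U$ and delete $H_{t+1}(S_i)$ from $U$. By Claim 6 these operations do not interfere, and one breadth first search performs them all.

Again by Claim 6, the sets that are not good have total measure at most $e^{-2Kh}$. At the scale of Claim 7, a round therefore deletes an expected fraction of $U$ that is at least $e^{-Kh}-e^{-2Kh}\ge n^{-\delta}/\operatorname{polylog}n$. So $U$ is empty after $\tilde O(n^\delta)$ expected rounds.

The resulting class selects at least an $e^{-4h}$ fraction of the previously unselected points, and contains their balls. This gives the number of classes in Theorem 8, which is $\tilde O(n^\delta)$ because $K\ge4$. Multiplying by the number of rounds and the cost of a round proves the time bound. ■

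We do not know whether subquadratic time is possible at the same parameters for $1<p<2$.
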